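# Plain Derandomized Scrabble is PSPACE-Complete from the Empty Board, with North American Words

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether Scrabble is still hard when a reduction may neither invent words nor put tiles on the board. In the plain derandomized model of Lampis, Mitsou and Sołtys (known bag, one point per letter, no bonuses, no exchanges), we prove that it is PSPACE-complete to decide whether the first player wins from the empty $n\times n$ board with a given bag. The proof needs only an explicit condition on the words spelled with six particular letters. The North American tournament word list meets this condition, and racks may have the usual seven tiles.

## 1 Introduction

A game of Scrabble starts on an empty board and is played with a word list that the players did not choose. If the order of the tiles in the bag is revealed, that order determines who wins under perfect play. This paper is about the difficulty of reading the winner off the bag.

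Answering a question of Demaine and Hearn [4], Lampis, Mitsou and Sołtys [6] showed that Scrabble with a known bag is PSPACE-complete, even for a fixed alphabet, dictionary and rack size. Their reductions take two liberties. They make up a dictionary whose words carry out logical operations, and they start from a board on which the formula has already been drawn, with walls to keep the players in place. It is natural to ask whether any hardness survives without these liberties. Is Scrabble hard *in English*, and is it hard *before the first move*?

We show that both hold at once, in the scoring model of [6] and for the North American word list [7]. Our reduction outputs only a board size and a sequence of tiles. It uses the letters B, D, F, G, Q, U, and the only words ever played are

> BUB, BUG, DUD, DUG, FUB, FUD, FUG, BUBU, FUGU.

It works for every rack size $k\ge3$, whether or not passing is allowed. It applies to any dictionary that behaves correctly on these six letters (Definition 2), including the one consisting of these nine words alone.

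For board games, even hardness of positions *reachable* from the start can require considerable extra work; see Davies and Kutner [3]. Here the hard position is the start itself, so two opponents must be made to build the construction while each tries to win. We know of no earlier hardness proof for Scrabble from the empty board or with a real word list. Ballard and Chow [2] use the real list for a different purpose, to compose a position in which one should bluff.

Three devices come from [6]: a letter that forms no words, control of the racks by fixing how many tiles each move uses, and the treatment of passes. Our words form a path with right-angle turns that has to fit in a square. Related one-player packing problems are NP-hard [1,5], but we use neither those results nor their gadgets.

## 2 The model – Definitions

We use the rules of [6], together with the usual rule for the first move.

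**Definition 1.** Fix a finite dictionary $\Delta$ and a rack size $k$. An instance of OPENING-SCRABBLE$(\Delta,k)$ is an odd number $n$, in unary, and a sequence of tiles called the *bag*, known to both players. The $n\times n$ board is empty and both scores are zero. Player 1 draws $k$ tiles, player 2 draws $k$ tiles, and they then move alternately, starting with player 1. The question is whether player 1 can force a win.

A *proper play* puts tiles from the rack in one row or column so that they, with any tiles already there, form one continuous word. The first play must cover the centre, and later plays must touch an existing tile. Every newly formed maximal horizontal or vertical run of two or more tiles must belong to $\Delta$, read rightwards or downwards. The player scores the total length of these words and refills the rack from the front of the bag.

The game ends when the player to move is *stuck*, meaning that no proper play exists, or when the bag is empty. The higher score wins, and a draw is not a win. There are no exchanges. Passing is treated in Section 4.5.

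**Definition 2.** A dictionary over an alphabet containing B, D, F, G, Q, U is *suitable* if it contains the nine words displayed in the introduction, and every other word in it that uses only these six letters is among

> BUD, DUB, BUFF, DUFF, GUFF, FUFU.

The North American list NWL2023 [7] is suitable. This finite fact about the list is our only non-mathematical ingredient. We have not checked it by machine; doing so amounts to searching the list for the pattern `^[BDFGQU]+$`.

We reduce from the following *bit game*. We are given a sequence of bits, an owner for each bit, a number $t$, and three-element sets of bits $T_1,\dots,T_M$, called *triples*. The bits are set in order by their owners. Player 1 wins if at least $t$ bits equal 1 and no triple consists of three 1s. Otherwise player 2 wins.

**Fact 1.** *Deciding the winner of the bit game is PSPACE-hard. Inserting bits that belong to player 2 and lie in no triple does not change the winner.*

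The proofs of Facts 1 and 3, which do not involve Scrabble, are in the appendix.

## 3 Forced play due to the order of the tiles

From now on $\Delta$ is suitable and $k\ge3$. We show how the bag can dictate a sequence of words, leaving the players only an occasional choice of direction.

The letter Q occurs in no word that our tiles can form. We use it to pad the racks and omit it when describing them. By a *consonant* we mean B, D, F or G.

**The opening.** The racks for the first three moves are DDU, FU and FU. The first word must be DUD. Since transposing the board preserves the rules, we assume that it is horizontal. The next two moves must put FUD above each of the two Ds, in either order (see the top of Figure 1).

We measure distances in *steps* of two squares, with the origin at the right-hand D. The coordinate $x$ increases **to the left** and the *depth* $y$ increases **downwards**. A *point* is a square with integer coordinates. The *forward* directions are the reading directions, namely decreasing $x$ and increasing $y$.

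The F at $(0,-1)$ is the first *head*, and the F at $(1,-1)$ is the *tail*.

**Scripts.** A *link* $a\to b$ starts at the head, which carries the letter $a$, and runs perpendicular to the word containing the head. It places a U and then the letter $b$. The point receiving $b$ is the *target* of the link and becomes the new head. We use three kinds of links:

- F→B, F→D, F→G, B→G and D→G go forward;
- their reverses go backward, spelling the same five words;
- B→B and D→D may go either way.

A *hook* appends U to BUB or FUG. We call this U a *spur*. It *aims at* the next point in the direction of its word. A point is *closed* if it is occupied or a spur aims at it, and *open* otherwise.

A *script* is a sequence of links, each starting with the letter on which the previous one ended, with a hook inserted after every link that spells BUB or FUG. Every link and every hook is one move. We write a script by listing the target letters, with a star for each hook.

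Given a script, we order the bag so that the rack is $\{\mathrm U,b\}$ for a link $a\to b$ and $\{\mathrm U,\mathrm U\}$ for a hook. This is done as follows.

- After the first move, player 1 draws F, U, Q.
- After placing two tiles, a player draws the two tiles required for that player's next move.
- After a hook, the player still has one U and draws the other required tile.
- A player with no further scripted move draws Qs.

One extra Q at the end keeps the bag from emptying.

**Lemma 1.** *After the opening, the only possible proper plays are the scripted ones. A link in a permitted direction is proper exactly when its target is on the board and open. A hook is proper exactly when its spur is on the board and aims at an unoccupied point.*

*Proof.* Suppose that play has followed the script so far. Then consonants lie on points, and each U lies midway between two neighbouring points. Every consonant except the head and the tail belongs to both a horizontal and a vertical word.

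Let $w$ be any word formed by the next play. By Definition 2, $w$ has at least two consonants. The rack has at most one, so $w$ passes through an old consonant.

Suppose first that $w$ contains an old word. By Definition 2, $w$ is BUBU or FUGU and arises by a hook. An unhooked BUB or FUG exists only when a hook is scripted, and then it is unique.

Otherwise the only old tiles that $w$ can contain are the head and the tail. The tail is unusable. A word ending there would be BUFF, DUFF or GUFF and would need three new tiles. A word continuing to its right would contain the F at $(0,-1)$, so it would be FUFU. That is impossible on the fourth move, when the rack has only one U. It is also impossible later, when that F already begins a horizontal word.

So $w$ consists of the head and at most two new tiles. By Definition 2 it is the word of the scripted link.

It follows that a link or hook is proper precisely when its new tiles fit on the board and touch no tile outside its own word. The squares on either side of a new U have two non-integer coordinates and are empty. The only possible contacts are therefore the ones excluded in the statement. ∎

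The opening moves and the links score 3 points each, and hooks score 4. Let $d$ be the number of hooks played by player 1 minus the number played by player 2. Player 1 leads by $3+d$ after her own moves and by $d$ after her opponent's. This gives the following fact.

**Fact 2.** *If $-2\le d\le0$ throughout a script, then player 1 is ahead exactly when she has made the most recent move.*

## 4 Hardness due to the direction of the words

**Theorem 1.** *For every suitable dictionary $\Delta$ and every $k\ge3$,* OPENING-SCRABBLE$(\Delta,k)$ *is PSPACE-complete. The same holds if players may pass.*

Every proper play uses up a tile, so a depth-first search of the game tree needs only polynomial space. The rest of this section proves hardness.

### 4.1 Construction sketch

The script draws a path that sweeps left and right in rows, each row beneath the previous one. At the left end of each leftward row except the last, one player chooses whether to shift all later rows. This choice sets one bit of the bit game.

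Player 1 controls the depth of the rows and wants to keep them shallow. However, each row must stay below the previous one, and certain *marked* places force a descent. How these descents accumulate depends on the shifts. We arrange that the total is too large exactly when some triple consists of three 1s.

Finally the path visits two edges of the board. The bottom edge tests the accumulated depth, and the right edge tests the number of 1s.

### 4.2 The initial position

**Marks.** Take an instance of the bit game with $q-2$ bits and $M\ge1$ triples, and put
$$J=17M(q+1),\qquad N=J+q,\qquad \theta=7M-2 .$$
Using Fact 1, insert $J+1$ dummy bits at the start and one at the end. The bits are now $s_1,\dots,s_N$, and all indices in triples lie between $J+2$ and $N-1$. Write $o_i=s_1+\dots+s_i$, with $o_0=0$.

A *mark* is a pair $(i,p)$. It has *level* $i$ and *position* $p+o_i$. We create marks from a list of items:

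- For each triple in turn, list a *group* of three items, one for each of its indices $i$ in increasing order. This item has the two levels $i-1$ and $i$.
- Between consecutive groups, list a *separator*: seven items of level $N$, followed by seven items of level $J$.

The $a$-th item gives the mark $(i,a(q+1))$ for each of its levels $i$. Thus $1\le p<J$ for every mark $(i,p)$.

A *chain* is a sequence of marks with strictly increasing positions and nondecreasing levels. Let $\Lambda$ be the maximum length of a chain. It depends on the bits.

**Fact 3.** *$\Lambda>\theta$ if and only if some triple consists of three 1s.*

**The script.** The script is assembled from the blocks in Table 1. Targets are given relative to the head at the start of the block. The parameters $\varepsilon\in\{-1,1\}$ and $s\in\{0,1\}$ are chosen during play, always on the block's second move.

| Block | Head | Script | Successive targets |
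|---|---|---|---|
| right turn | F | D D D G | $(-1,0),(-1,1),(-2,1),(-2,2)$ |
| rigid unit | G | D G D G | $(1,0),(1,1),(2,1),(2,2)$ |
| loose unit, outbound | G | B B\* F G\* | $(1,0),(1,\varepsilon),(2,\varepsilon),(2,\varepsilon+1)$ |
| loose unit, inbound | F | B B\* G F\* | $(-1,0),(-1,\varepsilon),(-2,\varepsilon),(-2,\varepsilon-1)$ |
| exit 1 | G | B B\* F | $(1,0),(1,\varepsilon),(2,\varepsilon)$ |
| exit 2 | G | D D F | as for exit 1 |
| down stair | F | D F | $(0,1),(1,1)$ |
| hooked stair | F | G\* F\* | $(0,1),(1,1)$ |
| up stair | F | D F | $(-1,0),(-1,-1)$ |
| slide 1 | F | B B\* G F\* | $(0,1),(2s-1,1),(2s-1,2),(2s,2)$ |
| slide 2 | F | D D G F\* | as for slide 1 |
| left turn | F | D D D G F\* | $(0,1),(-1,1),(-1,2),(-2,2),(-2,1)$ |

*Table 1. The blocks. Links are alternately horizontal and vertical.*

```
. . F . F U D . .
. . U . U . U . .
. . D U D . D U D
. . . . . . . . U
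. . . . . . D U G
. . . . . . U . .
F U B . D U G . .
U . U . U . . . .
G . B U G . . . .
U . U . . . . . .
```

*Figure 1. The opening, a right turn, a rigid unit, and an outbound loose unit with $\varepsilon=-1$.*

Let $e_i=J+N+2+4i$. For $i=0,\dots,N$, the script contains the following.

1. A right turn.
2. Outbound units numbered $-3i,\dots,e_i-1$. Unit $p$ is rigid if $p=-3i$, if $(i,p)$ is a mark, or if $i=N$ and $J<p\le e_N-2$. All others are loose.
3. One of three endings.
   - If $i<N$ and player 1 owns $s_{i+1}$: exit 1, four down stairs, slide 1.
   - If $i<N$ and player 2 owns $s_{i+1}$: exit 2, a down stair, a hooked stair, two down stairs, slide 2.
   - If $i=N$: exit 2 and $2\ell$ down stairs.
4. A left turn.
5. Inbound loose units, numbered from $e_i+1$ down to $-3i-2$. For $i=N$ they start from $e_N+\ell-1$ instead.

The script ends with $\ell'$ up stairs and one link F→D. The parameter $s$ of the slide in round $i$ is the bit $s_{i+1}$.

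Let $Z$ be the number of moves up to the end of the last exit. It does not depend on $\ell$ or $\ell'$, and $Z\ge4e_N$. Set
$$K=2Z+1,\qquad \ell=Z-2-8N-\theta,\qquad \ell'=K-6N-8+2t,\qquad n=4K+1 .$$
Both $\ell$ and $\ell'$ are positive. The board size $n$ and the bag of Section 3 can be computed in polynomial time.

The board is the region $|y|\le K$, $-K+\delta\le x\le K+\delta$, where $\delta\in\{0,\frac12,1\}$ depends on where the first word was placed. No edge can interfere with the first $Z$ moves.

**Fact 4.** *Each bit is chosen by its owner. Player 1 chooses every $\varepsilon$ up to and including the last exit, and she begins every block after it. Throughout the script, $-2\le d\le0$.*

*Proof.* Player 2 begins the first block. Only exit 2 and slide 2 have an odd number of moves. Hence player 1 begins exactly those blocks that follow an exit 2, up to and including the next slide 2 if there is one. This proves the first two claims.

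Starting from $d=0$, successive hooks give the following values.

| Part of the script | Values of $d$ |
|---|---|
| a loose unit before the last exit | $-1,0$ |
| exit 1, stairs, slide 1, left turn | $-1,-2,-1,0$ |
| exit 2, stairs, slide 2, left turn | $-1,-2,-1,0$ |
| the last exit, stairs, left turn | $-1$ |

Each remaining loose unit takes $d$ from $-1$ to $0$ and back. ∎

By Fact 2, player 1 therefore wins exactly when player 2 is the one who gets stuck.

### 4.3 Assignment phase

*Row $2i$* consists of the outbound units, the exit and the stairs of round $i$. We count the exit as unit $e_i$ and each subsequent pair of stairs as one more unit. *Row $2i+1$* consists of the inbound units of round $i$. For $i<N$ we also count the left turn as its unit $e_i+2$.

Adding up the displacements in Table 1 shows that unit $p$ lies between columns $2j-2$ and $2j$, where $j=p+o_i$ in row $2i$ and $j=p+o_{i+1}$ in row $2i+1$. Here $o_{N+1}=o_N$. We call $j$ the *position* of the unit.

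Consequently, units $e_i-1,e_i,\dots$ of row $2i$ extend to the left of all earlier tiles. Likewise, each inbound row ends at least two columns to the right of all earlier tiles.

In either direction of travel, the unit at position $j$ of row $r$ has the shape
$$(2j-2,a),\ (2j-2,a+1),\ (2j-1,a+1),\ (2j-1,b),\ (2j,b),$$
with $b=a$ (*flat*) or $b=a+2$ (*steep*). Here a vertical word in an even column is counted with the unit on its left. Rigid units and pairs of stairs are steep, and left turns are flat. Define the normalized depth $h_r$ by
$$a=2+3r+2h_r(j-1),\qquad b=2+3r+2h_r(j).$$
Figure 1 gives $h_0(-1)=-1$ and $h_0(0)=0$.

We call a move a *mistake* in two cases:

- it is the second move of a turn and goes opposite to the direction in Table 1;
- it chooses $\varepsilon$ so that the unit would end with $h_r<h_{r-1}$, in a column where both are defined.

**Lemma 2.** *Disregard the edges of the board. Until a mistake is made or the script ends, play follows Table 1, the player to move has a proper play that is not a mistake, and both values of $s$ are available in each slide. The opponent of the first player to make a mistake has a reply that leaves that player stuck.*

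*Proof.* We use Lemma 1 throughout and maintain the following invariant for all rows but the last.

> When a row is complete, all tiles lie in its range of columns. For each of its units, with $a,b$ as above, the closed points in columns $2j-2$, $2j-1$, $2j$ have depth at most $a+2$, $\min(a+3,b+2)$, $b+2$, respectively.

A unit's own tiles and spurs satisfy these bounds. This includes the hooked stair, whose spurs aim at $(2j-1,a+3)$ and $(2j-2,a+2)$. Shallower rows satisfy the bounds as well, and so does the opening. We check the units and the two connections between rows.

*Units.* Suppose that a new unit has $h_r\ge h_{r-1}$ at both ends. Its depths satisfy $a'\ge a+3$ and $b'\ge b+3$, so all its points are open by the invariant. Beyond the previous row there is no obstruction at all. Its spurs aim below the deepest tile of a column, so its hooks are proper.

Going steep on an outbound row, or flat on an inbound row, preserves $h_r\ge h_{r-1}$. Hence a move that is not a mistake always exists.

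*Right turn.* Put the starting F at $(0,0)$. Columns with $x<0$ are empty, and closed points in column 0 have depth at most 2. So the turn and the following rigid unit are unobstructed. That unit passes through $(-1,2),(-1,3),(0,3),(0,4)$. Thus the new row has $h_r=h_{r-1}$ in this column, and the turn satisfies its invariant.

*Slide and left turn.* Put the last F of the outbound row at $(0,0)$. The last two stairs have no spurs. Hence columns $-2,-1,0$ have no closed point of positive depth, and columns with $x>0$ are empty.

Both slides are therefore possible. Their spurs aim at $(2s-2,2)$ and, for slide 1, at $(s-2,1)$. These points are unoccupied. The left turn then runs at depths 3 and 4 and ends at $(2s-2,3)$, where $h_r-h_{r-1}=1-s$.

The only point closed by the slide in a column still to be crossed is $(-1,1)$, when $s=1$. It obeys the invariant of the outbound row, so the argument for units still applies. The slide also lies above the inbound row and obeys its invariant.

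In the last round there is no slide. The left turn is unobstructed and ends at $(-2,1)$, where $h_r=h_{r-1}$. These connections also show that all normalized depths are integers.

*Mistakes in turns.* Put the starting F of the turn at $(0,0)$. If the second move follows Table 1, the third is forced, because its other target is the occupied point from which this F was reached.

Otherwise the second move goes to $(-1,-1)$ in a right turn, or to $(1,1)$ in a left turn. The opponent replies at $(0,-1)$ or $(1,0)$, respectively. This point is open, since the row extends beyond all earlier ones. The next link D→G must go forward to the occupied point $(0,0)$, so the offender is stuck.

*Mistakes in units.* On an outbound row, a mistake means going flat beneath a steep unit, starting from equal normalized depths. The target would be $(2j-1,a+3)$. The unit above is an inbound loose unit, whose BUBU closes this point. So the move is not even proper.

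On an inbound row, a mistake means going steep beneath a flat unit, starting from equal normalized depths. The target is $(2j-1,a+2)$. It is closed by BUBU unless the unit above is an exit 2. In that case the opponent hooks, and the offender must link to $(2j-2,a+2)$. Every exit is preceded by a loose unit, whose FUGU closes this point. So the offender is stuck. ∎

Say that player 1 plays *greedily* if she avoids mistakes and chooses $\varepsilon=-1$ whenever this is not a mistake. In both directions, this is the shallower option.

**Lemma 3.** *In a play without mistakes, $h_{2N}(J+o_N)\ge\Lambda$. Equality holds if player 1 plays greedily.*

*Proof.* Let $j^*=J+o_N$. Every row covers the interval $[0,j^*]$. The rigid units at positions $1,\dots,j^*$ are exactly the marks, and a mark of level $i$ lies in row $2i$.

On this interval $h_r(j)$ is nonnegative and nondecreasing in both $r$ and $j$. It increases by one across each mark. Following a longest chain proves the inequality.

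Now let player 1 play greedily. Each exit lies beyond the previous row, so it is flat. The following inbound row starts with $h_{2i+1}-h_{2i}\le1$. It keeps this difference along the stairs, reduces it to zero beneath the exit, and then copies row $2i$. Beyond the right end of that row it is steep.

The next outbound row starts at the same normalized depth. By induction, $h_r(j)=j$ for $j\le0$ and $r\le2N$. For $1\le j\le j^*$, greedy play therefore gives
$$h_{2i}(j)=\max\{h_{2i-2}(j),\ h_{2i}(j-1)+\mu_i(j)\}.$$
Here $\mu_i(j)$ is 1 if there is a mark of level $i$ at position $j$, and 0 otherwise. The first term is omitted for $i=0$.

This is the standard recurrence, familiar from last-passage percolation, for the longest chain with levels at most $i$ and positions at most $j$. Hence $h_{2N}(j^*)=\Lambda$. ∎

Greedy play does not require player 1 to know any future bit.

### 4.4 Satisfaction phase

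We now bring in the edges of the board, still considering plays without mistakes.

**The bottom edge.** After position $J+o_N$, row $2N$ has $e_N-2-J=5N$ rigid units, one loose unit, and the exit. The last two lie beyond the previous row and may both be flat. So the exit ends at normalized depth $H+5N$, where $H\ge\Lambda$, with equality under greedy play.

After the $2\ell$ down stairs, the deepest target of the left turn has depth
$$2+6N+2(H+5N)+2\ell+2=K-1+2(H-\theta).$$
The left edge does not interfere, because the stairs end at
$$x=2(e_N+o_N)+2\ell=K-1+2J-6N+2o_N-2\theta\le K-3 .$$

By Fact 4, all downward links in these stairs and in this turn belong to player 1. If $H>\theta$, one of them would leave the board, and she is stuck.

If $H\le\theta$, the turn fits on the board together with its spur. So does the last inbound row, which goes no deeper. The replies to mistakes in Lemma 2 fit on the board whenever those mistakes can be made.

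**The right edge.** The last inbound row ends at $x=2(o_N-3N-3)$. After the up stairs, the target of the final link has
$$x=2(o_N-3N-3)-\ell'-1=-K+1+2(o_N-t).$$
For each possible $\delta$, this column is on the board exactly when $o_N\ge t$.

The top edge does not interfere. Indeed, $h_r(0)\ge0$ implies $h_r(j)\ge j$ for $j\le0$, so $y>x$ along the up stairs.

By Fact 4, the rightward links in this last stretch belong to player 1. If $o_N<t$, she is stuck. If $o_N\ge t$, she plays the last move of the script, and player 2 is stuck with a rack of Qs.

### 4.5 The winner

Suppose that player 1 wins the bit game. She follows her winning strategy in the slides, plays greedily, and answers any mistake as in Lemma 2. If player 2 makes a mistake, he gets stuck. Otherwise $o_N\ge t$, and $H=\Lambda\le\theta$ by Lemma 3 and Fact 3. The script is then completed, and again he gets stuck. By Facts 2 and 4, player 1 wins.

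Suppose instead that player 2 wins the bit game. He follows his winning strategy in the slides, avoids mistakes, and answers any mistake as in Lemma 2. If player 1 makes a mistake, she gets stuck. Otherwise $H\ge\Lambda>\theta$ or $o_N<t$, and she gets stuck at the bottom or right edge. So she does not win.

Finally, allow passing, and let the game end after some fixed number of consecutive passes instead of when a player is stuck. As in [6], the winner of the bit game answers every pass with a pass. By Facts 2 and 4, player 1 is never ahead when the next scripted move is hers, and is always ahead when it is her opponent's or the script is complete. So the passes either end the game with the outcome claimed above or return to the same position. This completes the proof of Theorem 1. ∎

## 5 Conclusions

In the plain derandomized model, hardness of Scrabble requires neither invented words nor a prepared board. The order of the tiles and the size of the board are enough. In our games each player can form at most one word, and after the first move it can go in at most two places.

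Several questions remain. The Collins list is not suitable, since it contains GU and UG. Is there another set of letters that works for it? Our proof also relies on unit letter values, on the absence of premium squares and exchanges, and on a bag whose letter frequencies are far from the usual ones. Which of these restrictions can be removed? Lastly, both of our tests use an edge of the board. Is the English game still hard on an empty board with no edges?

## A Omitted proofs

### A.1 Proof of Fact 1

Deciding the truth of a quantified 3-CNF formula is PSPACE-complete [8]. We may assume that each clause has three distinct literals, by padding shorter clauses with new innermost variables in both signs.

For a formula with variables $x_1,\dots,x_t$, use the bits $u_1,v_1,\dots,u_t,v_t,z$ and the threshold $t$. The bit $u_i$ stands for the literal $x_i$ and $v_i$ for $\neg x_i$, with value 1 meaning that the literal is *false*. Player 1 owns every $v_i$, and she owns $u_i$ when $x_i$ is existential. Player 2 owns the remaining bits. The triples are the sets $\{u_i,v_i,z\}$ and, for each clause, the bits of its literals.

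If the formula is true, player 1 follows its winning strategy on the $u_i$ and sets $v_i=1-u_i$. At least $t$ bits are then 1, and every triple contains a 0.

If the formula is false, player 2 follows its refuting strategy on the $u_i$. If fewer than $t$ of the first $2t$ bits are 1, he sets $z=0$ and wins. Otherwise he sets $z=1$. Then either some $u_i=v_i=1$, or $v_i=1-u_i$ for all $i$ and some clause is false. In both cases a triple consists of three 1s.

An inserted bit can be ignored by player 1, since an extra 1 only helps her, and it can be set to 0 by player 2. ∎

### A.2 Proof of Fact 3

All levels lie between $J$ and $N$, and for these levels $o_J\le o_i\le o_J+q$. Items are spaced $q+1$ apart, so a chain meets them in the order of the list.

A chain takes at most seven marks from a separator, because the marks of level $N$ come before those of level $J$. The two marks of the item for index $i$ have different positions exactly when $s_i=1$. Hence the longest chain within the group of a triple $T$ has length $3+\sum_{i\in T}s_i\le6$.

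Suppose that a chain meets $g\ge2$ groups. Their levels lie strictly between $J$ and $N$, so the chain misses every separator between them. There are at least $g-1$ such separators. Its length is therefore at most
$$6g+7(M-g)=7M-g\le\theta .$$

A chain that meets no group other than that of $T$ has length at most
$$7(M-1)+3+\sum_{i\in T}s_i .$$
This bound is attained by taking the level-$J$ marks of all earlier separators, a longest chain in the group, and the level-$N$ marks of all later separators. It exceeds $\theta=7(M-1)+5$ exactly when all three bits of $T$ equal 1. ∎
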